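# The Exact Trade-Off between Space, Error and Failure Probability in the Quantization of High-Dimensional Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Vector databases answer approximate nearest neighbor (ANN) queries by estimating inner products from short codes. For unit vectors in dimension $D$, the extended RaBitQ achieves error $\epsilon$ with probability $1-\delta$ using a number of bits that is optimal up to a constant factor. The sharp constant is known for the mean squared error, but that does not determine the cost of a small failure probability.

We determine this cost for all $\epsilon\in(0,1)$ and $\delta\in[0,1/2]$. The optimal code length is
$$\tfrac{D-1}{2}\log_2\big(1+\tau^2(\epsilon^{-2}-1)\big)$$
up to $\tilde O(\min\{\sqrt D,\,1+D/\ln(1/\delta)\})$ bits in total, where $\tau$ is a tail quantile of one coordinate of a random unit vector. The lower bound allows arbitrary biased and nonlinear estimators. For exponentially small $\delta$, the formula is accurate to $O(\log D)$ bits and differs from the Gaussian prediction. At any constant number of bits per dimension, the remainder has the correct order up to logarithmic factors.

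## 1 Introduction

An in-memory ANN system often keeps only a short code for each data vector and discards candidates on the basis of estimated distances. Each query involves many estimates, and one bad estimate can discard the true neighbor. The relevant guarantee is therefore an error bound $\epsilon$ with a very small failure probability $\delta$.

RaBitQ [2] and its extension by Gao et al. [1] give such guarantees. The main theorem of [1] states that, when $\epsilon^{-2}\log(1/\delta)>D$, the extension needs
$$B=\Theta\Big(\log\Big(\frac1D\cdot\frac{1}{\epsilon^2}\log\frac1\delta\Big)\Big)\tag{1}$$
bits per dimension. This matches the order found by Alon and Klartag [3], and it remains the benchmark in recent comparisons [4, 5]. However, the error decays exponentially in $B$, so a constant factor in (1) has a large effect on accuracy.

Two sharper results are known. For $\delta=0$, Pagh and Sivertsen [6] determine the code length up to $\Theta(D)$ bits. For fixed $B$, the minimax mean squared error is $(1+o(1))/(D(4^B-1))$. The upper bound there is due to Ordentlich and Polyanskiy [7], and the converse for arbitrary estimators to Balasubramanian, Bhandari and Kasiviswanathan [9]. Neither result gives the optimal tail. A method could accept a larger variance in exchange for fewer large errors, and its estimates need not come from any reconstructed vector.

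Our contributions are the following.

1. We replace (1) by an explicit formula, with upper and lower bounds that agree to $\tilde O(D^{-1/2})$ bits per dimension, uniformly in $\epsilon$ and $\delta$. For exponentially small $\delta$, they agree to $O(\log D)$ bits per vector.
2. For any constant number of bits per dimension, we determine the second-order term up to logarithmic factors. Its behavior changes at $\ln(1/\delta)\approx\sqrt D$.
3. We show that the RaBitQ estimator attains these bounds after a change of codebook and a slight shrinkage. With $o(1)$ extra bits per dimension, it runs in polynomial time.

Section 2 defines the problem. Section 3 gives the method and the main theorem, and Section 4 its consequences for ANN. Sections 5 and 6 discuss related work and conclude. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Inner Product Estimation

An *$(\epsilon,\delta)$-quantizer with $L$ bits* consists of a shared random seed, an encoder and an estimator. The encoder maps a unit vector $o\in\mathbb S^{D-1}$ to $L$ bits. The estimator maps these bits and a unit query $q$ to a real number. For every fixed pair $o,q$, the output must be within $\epsilon$ of $\langle o,q\rangle$ with probability at least $1-\delta$ over the seed. Both maps are arbitrary measurable functions of their inputs and the seed. Let $L^*(D,\epsilon,\delta)$ be the smallest possible $L$.

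Let $W$ be one coordinate of a uniform point on $\mathbb S^{D-2}$, and put $V(u)=\mathbb P\{|W|>u\}$. Define $\tau=\tau(\delta)\in[0,1]$ by $V(\tau)=\delta$, and set
$$B^*=\tfrac12\log_2\big(1+\tau^2(\epsilon^{-2}-1)\big).\tag{2}$$
With $T=\epsilon/\sqrt{1-\epsilon^2}$, this reads $4^{B^*}=1+\tau^2/T^2$. Appendix A shows that $\tau^{-2}=\Theta(1+D/\ln(1/\delta))$.

### 2.2 The Quantization Method RaBitQ

RaBitQ [1, 2] fixes a codebook of unit vectors and draws a uniformly random orthogonal matrix $P$. It selects a codeword $y$ as a function of $P^{-1}o$, sets $\bar o=Py$, and outputs $\langle\bar o,q\rangle/\langle\bar o,o\rangle$.

Let $\varphi<\pi/2$ be the angle between $o$ and $\bar o$, and let $\rho=\langle o,q\rangle$. Given $P^{-1}o$, the component of $\bar o$ orthogonal to $o$ has a uniform direction. Hence, as in [2], the estimate is distributed as
$$\rho+\sqrt{1-\rho^2}\,\tan\varphi\cdot W,\tag{3}$$
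with $W$ independent of $\varphi$.

## 3 Attaining the Exact Trade-Off

### 3.1 Motivations and Overview

Formula (3) suggests two changes. First, for tiny $\delta$ the angle $\varphi$ should be small for every rotation, so we use a covering of the sphere. Second, the noise in (3) is largest at $\rho=0$, where shrinking the estimate creates no bias. Shrinkage therefore moves error from the hardest queries to easier ones.

### 3.2 Quantizing Data Vectors

Fix $\theta<\pi/2$. The codebook consists of the centers of an economical covering of the sphere by caps of angular radius $\theta$. We store the index of a cap containing $P^{-1}o$, together with $1/\langle\bar o,o\rangle$ rounded to a multiple of $\epsilon/D^2$.

### 3.3 Computing the Estimator

For a parameter $v\ge0$, put $\lambda=\epsilon\tanh v$ and output
$$(1-\lambda)\,\langle\bar o,q\rangle/\langle\bar o,o\rangle.\tag{4}$$

**Lemma 3.1.** *Let $u=\epsilon/((1-\lambda)\cosh v\,\tan\theta)$. If $\langle o,q\rangle=\tanh t$, then the error of (4), before rounding, exceeds $\epsilon$ with probability at most*
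$$\tfrac12V\big(u\cosh(t-v)\big)+\tfrac12V\big(u\cosh(t+v)\big).\tag{5}$$
*If $\langle o,q\rangle=\pm1$, this probability is zero.*

The choice $\lambda=\epsilon^2$ allows $\tan\theta=T/\tau$ and leads to (2). The choice $\lambda=0$ keeps the estimator unbiased and allows $\tan\theta=\epsilon/\tau$.

### 3.4 Summary and Theoretical Analysis

The main theorem says that no quantizer does substantially better than this one.

**Theorem 3.2.** *There are absolute constants $C,D_0$ such that the following hold for all $D\ge D_0$, $\epsilon\in(0,1)$ and $\delta\in[0,1/2]$. Put $\Delta=\min\{\sqrt D,\tau^{-2}\}$.*

*(a) We have*
$$(D-1)B^*-C\Delta\ln^{11}D\ \le\ L^*\ \le\ (D-1)B^*+C\ln D.$$

*(b) If $\tau^{-2}\le\sqrt D$, the factor $\ln^{11}D$ can be replaced by $\ln D$.*

*(c) For $0<B_1\le B_2$ there is $c=c(B_1,B_2)>0$ such that, whenever $B^*\in[B_1,B_2]$,*
$$L^*\le(D-1)B^*-c\Delta+C\ln D.$$

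Appendix B proves the upper bounds. The lower bounds are the main work. In Appendix C, a rearrangement inequality handles very small $\delta$. In Appendix D, we restrict to smaller and smaller balls until the projections of the data have an almost Gaussian density far into the tails.

Searching an optimal covering may take exponential time. A standard gain–shape product code avoids this at a small cost (Appendix E).

**Proposition 3.3.** *In the same range of parameters, there is an $(\epsilon,\delta)$-quantizer with $B^*+O((\ln\ln D)^2/\ln D)$ bits per dimension. Its construction, encoder and estimator use $D^{O(1)}$ real arithmetic and rounding operations.*

**Comparison with [1, 3, 6, 9].** The results of [1, 3] determine $L^*$ up to a constant factor, whereas Theorem 3.2 leaves an additive $\tilde O(\sqrt D)$. At $\delta=0$ it gives $(D-1)\log_2(1/\epsilon)\pm O(\log D)$, where [6] leaves $\pm\Theta(D)$. The result of [9] concerns a different loss, the squared error, at fixed rate and to first order.

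## 4 Applying the Trade-Off to In-Memory ANN

To make all estimates for $N$ data vectors and $N'$ fixed queries accurate with probability $1-\delta_0$, it suffices to take $\delta=\delta_0/(NN')$. Inverting (2) gives the best error available under a memory budget.

**Corollary 4.1.** *Fix $B>0$. As $D\to\infty$, the optimal error with $\lfloor BD\rfloor$ bits is*
$$(1+o(1))\,\frac{\tau}{\sqrt{4^B-1+\tau^2}},$$
*uniformly in $\delta\in[0,1/2]$.*

The covering angle depends only on $B$, so one codebook serves all values of $\delta$.

For $\delta=e^{-aD}$ we have $\tau^2\to1-e^{-2a}$ by (7) below. The optimal error then tends to
$$\sqrt{\frac{1-e^{-2a}}{4^B-e^{-2a}}}.$$
This is strictly smaller than $\sqrt{2a/(4^B-1)}$, the error given by Gaussian noise with the minimax variance of [9].

**Remark.** At $\delta=0.001$, the optimum is about $3.29/\sqrt{D(4^B-1)}$. The empirical formula of [1] for the extended RaBitQ is $5.75\cdot2^{-B}/\sqrt D$.

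## 5 Related Work

**Quantization.** Random rotation followed by quantization also underlies DRIVE and EDEN [10], TurboQuant [11] and block-sphere quantization [5]. The last paper proves bounds of the form (1) for EDEN and TurboQuant in a restricted range. Safaryan, Shulgin and Richtárik [8] prove the sharp variance lower bound for unbiased vector compressors. The ratio estimator and formula (3) come from RaBitQ.

**Lower Bounds.** Hadar et al. [17] study the communication needed to estimate a correlation from unlimited samples. Extremal properties of caps are used for similarity queries in [18], and spherical rearrangement is applied to one-bit quantizers in [19]. The Gaussian query with an enlarged variance along the data vector, which we use in Appendix D, appears in [9]. There it is analyzed through Fisher information.

**Random Projection.** The near-Gaussianity of typical projections is classical [20]. Klartag and Regev [21] combine orthogonal expansions with hypercontractivity to prove a communication lower bound. Our choice of balls is a Euclidean version of the density-restoring step in lifting theorems [22].

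## 6 Conclusion

We have determined the optimal code length for inner product estimation at every error and every failure probability up to $1/2$.

Three questions remain. (1) The second-order term is known only up to logarithmic factors, and only for $B^*$ between positive constants. (2) The polynomial-time method attains only the leading term. (3) Our results concern large $D$ and include no experiments, so they do not establish a practical advantage over [1].

# Appendix

## A Tools

Throughout, $D$ is sufficiently large, $\ell=\ln D$, and $C,c$ are positive absolute constants that may change between lines. We write $\sigma$ for the uniform probability measure on the sphere and $\gamma$ for the standard Gaussian measure.

**Lemma A.1.** *For $n\ge3$ and $u\in[0,1]$, the cap $\{x[1]>u\}$ of $\mathbb S^{n-1}$ has measure $(1-u^2)^{(n-1)/2}\psi_n(u)$. Here $\psi_n$ is nonincreasing, $u\psi_n(u)$ is nondecreasing, and $1/(\pi n)\le\psi_n\le1/2$.*

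*Proof.* A coordinate has density $c_n(1-t^2)^{(n-3)/2}$, where $1/\pi\le c_n\le0.4\sqrt n$. Substituting $1-t^2=v^2(1-u^2)$ gives
$$\psi_n(u)=c_n\int_0^1v^{n-2}(1-v^2+v^2u^2)^{-1/2}\,dv.$$
Both monotonicity claims hold for the integrand. Also $\psi_n(0)=1/2$ and $\psi_n(1)=c_n/(n-1)$. ∎

Consequently, for $0\le u<u'<1$,
$$\frac{u}{u'}\Big(\frac{1-u'^2}{1-u^2}\Big)^{\frac{D-2}2}\le\frac{V(u')}{V(u)}\le e^{-(D-2)(u'^2-u^2)/2}.\tag{6}$$
The lemma and the bound on $c_n$ also give, for $\delta\le1/2$,
$$\frac{(1-\tau^2)^{(D-2)/2}}{2D}\le\delta\le(1-\tau^2)^{(D-2)/2},\qquad \tau\ge\frac{0.6}{\sqrt D}.\tag{7}$$
Thus $\tau^2\le C\ln(1/\delta)/D$. If $\tau\le1/2$, then (6) with $u=\tau(1/2)$ and $u'=\tau$ gives $\ln(1/\delta)\le CD\tau^2$. This proves the estimate of $\tau^{-2}$ in Section 2.1.

A Euclidean ball of radius $R<1$ meets the sphere in a cap of angular radius at most $\arcsin R$. So for every $R>0$,
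$$\sigma(\mathrm{Ball}(x_0,R))\le R^{D-1}.\tag{8}$$

Let $Q(u)=\mathbb P\{|G|>u\}$ for a standard normal $G$. The Mills ratio bounds $u\le-Q'(u)/Q(u)\le u+1/u$ give, for $0\le u\le u'$,
$$\tfrac12(u'^2-u^2)\le\ln\frac{Q(u)}{Q(u')}\le2(u'^2-u^2),\tag{9}$$
where the second inequality requires $u\ge2/3$.

We use the following published results.

* **Coverings [12, 13].** For every acute angle, $\mathbb S^{D-1}$ has a covering by caps of that radius whose measures sum to $O(D\ln D)$. The space $\mathbb R^d$ has a covering by equal balls of density $O(d\ln d)$. For $r<1$, its unit ball is covered by $O(d^{5/2}r^{-d})$ balls of radius $r$.
* **Rearrangement [14].** Let $k$ be bounded and nondecreasing. Among sets $A,S$ of given measures, $\int_A\int_Sk(\langle x,q\rangle)\,d\sigma\,d\sigma$ is maximized by concentric caps.
* **Hermite polynomials [15].** Let $h_j(b)=\mathbb E(b+iG)^j/\sqrt{j!}$.
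  * For real $b$, $|h_j(b)|\le2e^{b^2/4}$.
  * For $|\varrho|<1$ and real $a$, the law of $\varrho a+\sqrt{1-\varrho^2}\,G$ has density $\sum_j\varrho^jh_j(a)h_j(b)$ with respect to $\gamma(db)$.
  * For unit vectors $u,u'$ and $p\sim\gamma$, $\mathbb E\,h_j(\langle u,p\rangle)h_j(\langle u',p\rangle)=\langle u,u'\rangle^j$.
  * A polynomial $\xi$ of degree $j$ in Gaussian variables satisfies $\|\xi\|_m\le m^{j/2}\|\xi\|_2$ for $m\ge2$ (hypercontractivity).
* **Cartan's estimate [16].** Let $F$ be holomorphic on $|b|\le2eM$, with $F(0)=1$ and $|F|\le K$, and let $0<t<1$. Then $\ln|F|\ge-(2+\ln\frac{3e}{2t})\ln K$ on $|b|\le M$, outside discs whose radii sum to at most $4tM$.

## B The Proofs of Lemma 3.1 and the Upper Bounds

*Proof of Lemma 3.1.* By (3), the error is
$$(1-\lambda)\sqrt{1-\rho^2}\tan\varphi\cdot W-\lambda\rho.$$
At $\rho=\pm1$ its magnitude is $\lambda\le\epsilon$. For $\rho=\tanh t$,
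$$\frac{\epsilon\pm\lambda\rho}{\sqrt{1-\rho^2}}=\frac{\epsilon\cosh(t\pm v)}{\cosh v}>0.$$
Now use $\varphi\le\theta$ and the symmetry of $W$. ∎

**Lemma B.1.** *Let $\tan\theta=(1+\vartheta)T/\tau$. For a suitable $v$, expression (5) is at most $\delta$ for all $t$, in each of the following cases:*

*(i) $\vartheta=0$;*

*(ii) $\tau\le1/2$ and $\vartheta=c\min\{\epsilon/(\sqrt D\tau),\,1/(D\tau^2)\}$, for a small absolute constant $c$.*

*Proof.* For (i), take $\tanh v=\epsilon$. Then $u=T/\tan\theta=\tau$, so (5) is at most $V(\tau)$.

For (ii), define $v_1$ by $\sinh2v_1=1/(2\sqrt D\tau)$. By (7), $\tanh v_1=\Theta(1/(\sqrt D\tau))$. Expression (5) is even in $t$ and nonincreasing in $u$.

*Suppose $\epsilon\le\frac12\tanh v_1$.* Take $v=v_1$. Then
$$u\cosh v=\frac{\tau\sqrt{1-\epsilon^2}}{(1-\lambda)(1+\vartheta)}\ge\tau\,\frac{1+\lambda/4}{1+\vartheta}\ge\tau.$$
It therefore suffices to bound (5) for $u=\tau/\cosh v$. At $t=0$ its value is $\delta$.

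Let $f_W$ be the density of $W$ and put $K(w)=f_W(u\cosh w)\sinh w$. The derivative of (5) in $t$ is $-u\,[K(t-v)+K(t+v)]$. This is nonpositive for $t\ge v$. Since $K$ is odd, it is also nonpositive for $0\le t<v$ provided that $K$ is nondecreasing on $[0,2v]$. Logarithmic differentiation turns this proviso into $(D-3)u^2\sinh^2w\le1-u^2$. On $[0,2v]$ the left side is at most $1/4$ and the right side is at least $3/4$.

*Suppose $\epsilon>\frac12\tanh v_1$.* Take $\tanh v=\epsilon$, so that $u=\tau/(1+\vartheta)$. Now $Du^2\sinh^2v$ is bounded below by a positive absolute constant. By the upper bound in (6), expression (5) is at most
$$\tfrac12V(u)+\tfrac12V(u\cosh v)\le(1-c')V(u)$$
for an absolute $c'>0$. The lower bound in (6) gives $V(u)\le\delta e^{C\vartheta D\tau^2}\le\delta e^{Cc}$. Choose $c$ small enough. ∎

*Proof of the upper bounds in Theorem 3.2.* Run the construction with $\epsilon/(1+D^{-2})$ in place of $\epsilon$. This absorbs the rounding of the stored factor and increases $(D-1)B^*$ by at most one.

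For the new $\epsilon$ we have $1-\epsilon^2\ge D^{-2}$, so $\tan\theta\le2T/\tau\le4\epsilon D^{3/2}$. The stored factor lies in $[1,1+\tan\theta]$ and thus takes $O(\ell)$ bits. By the covering theorem and Lemma A.1, the index takes
$$\tfrac{D-1}2\log_2\Big(1+\frac{\tau^2}{(1+\vartheta)^2T^2}\Big)+O(\ell)$$
bits. Taking $\vartheta=0$ proves the upper bound in (a).

For (c), we may assume $\tau\le1/2$, since otherwise $\Delta\le4$. With constants depending on $B_1,B_2$, we have $\epsilon=\Theta(T)=\Theta(\tau)$. So Lemma B.1(ii) gives $\vartheta=\Theta(\Delta/D)$, which saves $\Omega(\Delta)$ bits. ∎

## C The Proof of the Lower Bound when $\epsilon^2+\tau^2\ge D^{-1/2}$

Once the seed and the code are fixed, the estimator is a function $g$ of the query. Say that $g$ *fails* at $(x,q)$ if $|g(q)-\langle x,q\rangle|>\epsilon$. Put $\alpha=\epsilon\sqrt D$, and let $f$ be the density of a coordinate on $\mathbb S^{D-1}$.

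**Lemma C.1.** *Suppose that for each $x\in A$, the function $g$ fails on a set of queries of measure at most $2/3$. Then three balls of radius $30\alpha$ cover $A$.*

*Proof.* Otherwise $A$ contains four points at mutual distances greater than $30\alpha$. Success at both $x$ and $x'$ forces $|\langle x-x',q\rangle|\le2\epsilon$. This has probability at most $4\epsilon f(0)/(30\alpha)<1/18$. The union of the four success sets would then have measure greater than $4/3-6/18=1$. ∎

**Lemma C.2.** *Let $\tau'=\tau(\min\{1,D^3\delta\})$. Every $(\epsilon,\delta)$-quantizer satisfies*
$$L\ge\tfrac{D-1}2\log_2(1+\tau'^2/T^2)-5.$$

*Proof.* The claim is trivial unless $\delta<D^{-3}$ and $1-\epsilon^2\ge1/D$, so assume both.

*Selecting a set.* Draw the seed and a uniform $x$, and let $g$ be the estimator for the code of $x$. By Markov's inequality, with probability at least $1/2$ the failure set of $x$ has measure at most $2/3$ and also
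$$\sigma\{q:\ g\text{ fails},\ \epsilon<|\langle x,q\rangle|\le60\alpha\}\le480\,\alpha f(\epsilon)\,\delta.$$
Hence, for some seed and code, both properties hold on a set of measure at least $2^{-L-1}$. By Lemma C.1, they hold on a set $A\subseteq\mathrm{Ball}(x_0,30\alpha)$ with $\sigma(A)\ge2^{-L}/6$.

*Guessing the sign.* Let $\mathrm{sg}(q)\in\{\pm1\}$ be the sign of $\langle x_0,q\rangle$ if $|\langle x_0,q\rangle|>30\alpha$, and the sign of $g(q)$ otherwise. Suppose that $x\in A$ and $\mathrm{sg}(q)\langle x,q\rangle<-\epsilon$. Then the second rule was used, so $|\langle x,q\rangle|\le60\alpha$ and $g$ fails. The $\sigma\otimes\sigma$-measure $I$ of such pairs therefore satisfies
$$I\le480\,\alpha f(\epsilon)\,\delta\,\sigma(A).\tag{10}$$

*Rearranging.* One of the sets $\{\mathrm{sg}=-1\}$ and $-\{\mathrm{sg}=1\}$ contains a set $S$ of measure $1/2$. Then $I$ is at least the measure of $\{(x,q)\in A\times S:\langle x,q\rangle>\epsilon\}$. Apply the rearrangement inequality to $A$ and the complement of $S$, with $k=\mathbf 1_{(\epsilon,1]}$. This gives
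$$I\ge(\sigma\otimes\sigma)\{x\in A^*,\ \langle q,e_0\rangle\le0,\ \langle x,q\rangle>\epsilon\},$$
where $A^*$ is a cap of measure $\sigma(A)$ centered at a unit vector $e_0$.

*Computing for the cap.* Let $\varphi_0\le\pi/2$ be the angular radius of a cap of measure $\sigma(A)/2$. Half of $A^*$ lies at angles $\varphi\ge\varphi_0$ from $e_0$. Given such an $x$ and $\rho=\langle x,q\rangle$, the variable $\langle q,e_0\rangle$ is distributed as $\rho\cos\varphi+\sqrt{1-\rho^2}\sin\varphi\cdot W$.

Define $\epsilon_1$ by $\epsilon_1/\sqrt{1-\epsilon_1^2}=(1+1/D)T$, and put $u=(1+1/D)T\cot\varphi_0$. For $\rho\in(\epsilon,\epsilon_1]$, the variable above is nonpositive with probability at least $V(u)/2$. Moreover,
$$f(\epsilon_1)\ge(1+1/D)^{-D}f(\epsilon)\ge\frac{f(\epsilon)}3,\qquad \epsilon_1-\epsilon\ge\frac{\epsilon(1-\epsilon^2)}{2D}\ge\frac{\epsilon}{2D^2}.$$
Thus $I\ge\sigma(A)\,\epsilon f(\epsilon)V(u)/(24D^2)$.

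Comparing with (10) gives $V(u)\le CD^{5/2}\delta\le D^3\delta$, so $u\ge\tau'$. By Lemma A.1,
$$\sigma(A)\le\sin^{D-1}\varphi_0\le3\,(1+\tau'^2/T^2)^{-(D-1)/2}.$$
Together with $\sigma(A)\ge2^{-L}/6$, this proves the lemma. ∎

By (6), $\tau^2-\tau'^2\le6\ell/(D-2)$; for $\delta=0$ the difference is zero. If $\epsilon^2+\tau^2\ge D^{-1/2}$, then Lemma C.2 gives
$$(D-1)B^*-L^*\le5+\frac{D(\tau^2-\tau'^2)}{T^2+\tau'^2}\le5+\frac{C\ell}{\epsilon^2+\tau^2}\le C\Delta\ell.$$
This proves (b), and it proves the lower bound in (a) for this range.

## D The Proof of the Lower Bound when $\epsilon^2+\tau^2<D^{-1/2}$

In this range $\Delta=\sqrt D$, and (7) gives $\delta\ge e^{-\sqrt D}$. Define $z$, $\Lambda$ and $r_*$ by
$$Q(z)=\delta,\qquad\Lambda=\alpha^2+z^2,\qquad r_*=\alpha/\sqrt\Lambda.$$
Then $z\ge2/3$ and $4/9\le\Lambda\le3\sqrt D$. It suffices to prove
$$L\ge(D-1)\log_2(1/r_*)-C\sqrt D\,\ell^{11}.\tag{11}$$

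To see this, write $G=W\|G'\|$, where $G'$ is an independent standard Gaussian vector in $\mathbb R^{D-1}$. Concentration of $\|G'\|$ gives $Q((\sqrt D-\ell)\tau)\ge(1-1/D)\delta$. By (9), $D\tau^2\le z^2(1+C\ell/\sqrt D)$. Hence $4^{B^*}\le r_*^{-2}(1+C\ell/\sqrt D)$, and (11) implies the lower bound in (a).

For $\sqrt D\,\ell^6\le\kappa\le D$, put
$$\eta=\frac{\sqrt D\,\ell^5}{\kappa},\qquad n=\Big\lfloor\frac\kappa{\ell^4}\Big\rfloor,\qquad M=\max\{n^{1/4},8\sqrt\Lambda\},\qquad k=\frac{M^4}n.$$
Note that $\eta\le1/\ell$, $M^2\le C\sqrt D$, $n\ge\sqrt D\,\ell^2/2$ and $k\ge1$.

### D.1 The Density of a Random Projection

**Lemma D.1.** *Let $u$ be a random unit vector such that*
$$\mathbb P\{|\langle u,v\rangle|\ge t\}\le4D^{21}e^{-\kappa t^2/8}$$
*for all unit $v$ and all $t>0$. Put $\varrho=1-D^{-20}$. For fixed $p$, let $F_p$ be the density of $\varrho\langle u,p\rangle+\sqrt{1-\varrho^2}\,G$ with respect to $\gamma$, where $G$ is independent of $u$.*

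*There are real polynomials $\Phi_p$ such that, with probability at least $1-3D^{-3}$ over $p\sim\gamma$:*

*(i) $|F_p-\Phi_p|\le e^{-n}$ on $[-M,M]$;*

*(ii) $|\Phi_p-1|\le1/2$ on the complex disc of radius $6n^{1/4}$;*

*(iii) $|\Phi_p|\le e^k$ on the complex disc of radius $6M$.*

*Moreover, $\mathbb E_p\Phi_p(b)=1$ and $\|\Phi_p(b)\|_2\le2$ for real $|b|\le n^{1/4}$.*

*Proof.* Let $\xi_j(p)=\mathbb E_uh_j(\langle u,p\rangle)$. Then $F_p=\sum_j\varrho^j\xi_j(p)h_j$. Let $\Phi_p$ be the partial sum over $j\le n$. We have $\xi_0=1$ and $\mathbb E\xi_j=0$ for $j\ge1$.

For an independent copy $u'$ of $u$, integrating the tail assumption gives
$$\|\xi_j\|_2^2\le\mathbb E|\langle u,u'\rangle|^j\le(Cj\ell/\kappa)^{j/2}.$$
The middle expression is nonincreasing in $j$, so $\|\xi_j\|_2\le e^{-3n}$ for $j>n$. Therefore
$$\mathbb E\sup_{[-M,M]}|F_p-\Phi_p|\le2e^{M^2/4}D^{20}e^{-3n}\le e^{-2n}.$$
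By Markov's inequality, (i) fails with probability at most $e^{-n}$.

For $1\le j\le n$, hypercontractivity gives $\|\xi_j\|_{2\ell}\le(Cj/(\ell n))^{j/4}$. The definition of $h_j$ and Minkowski's inequality give $|h_j(b)|\le(2+2|b|/\sqrt j)^j$ for complex $b$. Since $\ell$ is large,
$$\|\xi_j\|_{2\ell}\sup_{|b|\le6M}|h_j(b)|\le10^{-j}\max\{1,(k/j)^{j/4}\}\le10^{-j}e^k.$$
So $\sup_{|b|\le6M}|\Phi_p(b)-1|$ has $L^{2\ell}$ norm at most $e^k/9$. With $n^{1/4}$ in place of $M$, the maximum equals $1$ and the norm is at most $1/9$.

Thus (ii) and (iii) each fail with probability at most $(2/9)^{2\ell}\le D^{-3}$. The same norm bound gives the last claim. ∎

### D.2 The Radius of a Spread Measure

Call a probability measure $\nu$ on the sphere *$(\kappa,R)$-spread* if it is carried by a ball of radius $R$, and every ball of radius $R'$ has $\nu$-measure at most $2(R'/R)^\kappa$.

Let $s=n^{1/4}/\ell$ if $\alpha\ge1/D$, and let $s=1$ otherwise. In both cases $1\le s\le M/\ell$. For a fixed $g$, let $\mathrm{fail}_\kappa(x)$ be the probability that $g$ fails at $(x,q/\|q\|)$ when $q\sim N(0,I+(s^2-1)xx^\top)$. This law has density $w(\langle x,q\rangle)$ with respect to $\gamma$, where
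$$w(Y)=s^{-1}e^{\beta Y^2/2},\qquad\beta=1-s^{-2}.$$
We extend $g$ by positive homogeneity, so that failure means $|g(q)-\langle x,q\rangle|>\epsilon\|q\|$.

**Lemma D.2.** *Let $\nu$ be $(\kappa,R)$-spread with $R\le\min\{1,D\alpha\}$. Suppose that $\mathrm{fail}_\kappa(x)\le\delta(1+\Lambda\chi)$ for $\nu$-almost every $x$. Then*
$$\ln\frac R{r_*}\le C\eta+\begin{cases}C\ell\chi,&\chi\ge0,\\ \chi/8,&\chi<0.\end{cases}$$

*Proof.* Probabilities are nonnegative, so $\chi\ge-1/\Lambda\ge-3$. The assumption on $R$ gives
$$\ln(R/r_*)\le\min\{2\ell,\tfrac12\ln(1+z^2/\alpha^2)\}\le4\ell z^2/\Lambda.$$
We may therefore assume $\Lambda\chi\le z^2/8$.

**Step 1: fixing a latitude.** Let $\mathrm{Ball}(x_0,R)$ carry $\nu$, and let $e_0$ be a unit vector with $x_0=\|x_0\|e_0$. Write $x=a_xe_0+r_xu_x$, where $r_x\ge0$ and $u_x\perp e_0$ is a unit vector.

The pair $(a_x,r_x)$ lies in a disc of radius $R$. Hence some square of side $RD^{-10}$ contains it with probability at least $D^{-21}$. Let $\nu'$ be $\nu$ conditioned on this square. Let $(a,r)$ be one of the pairs in it, so that $a^2+r^2=1$ and $r\le R$.

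The measure $\nu'$ is carried by $\mathrm{Ball}(ae_0,r+2RD^{-10})$. Since $\nu$ is spread,
$$r\ge R(1-C\ell/\kappa).\tag{12}$$
In particular, $r_x\ge R/2$ under $\nu'$.

For a unit vector $v$ and $0<t<1$, the part of $\mathrm{Ball}(x_0,R)$ where $\langle x-x_0,v\rangle\ge tR$ lies in a ball of radius $R\sqrt{1-t^2}$. Its $\nu$-measure is thus at most $2e^{-\kappa t^2/2}$. For $v\perp e_0$ we have $\langle x-x_0,v\rangle=r_x\langle u_x,v\rangle$. So under $\nu'$, the vector $u_x$ satisfies the hypothesis of Lemma D.1 in $e_0^\perp$.

Put $\alpha'=\alpha(1+\ell/\sqrt D)$ and $d=\alpha'/r$. By (12),
$$\ln(R/r_*)\le C\eta-\tfrac12\ln(d^2/\Lambda).\tag{13}$$
This proves the lemma if $d>2\sqrt\Lambda$. So assume $d\le2\sqrt\Lambda\le M/4$.

**Step 2: reducing to one dimension.** Write $q=ye_0+p$ with $p\perp e_0$. Call $p$ *good* if it satisfies (i)–(iii) of Lemma D.1 and $\|p\|\le\sqrt D+3\sqrt\ell$. Good vectors have $\gamma$-measure at least $1-D^{-2}$.

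Let $b=\varrho\langle u_x,p\rangle+\sqrt{1-\varrho^2}\,G$. Suppose that $p$ is good, $|y|,|b|\le M$ and $|G|\le D$. Then
$$\|q\|\le\sqrt D+4\sqrt\ell,\qquad|\langle x,q\rangle-(ay+rb)|\le2RD^{-9}\le\min\{1,\alpha\}D^{-7}.$$
This has two consequences. First, $w(\langle x,q\rangle)\ge(1-1/D)\,w(ay+rb)$. Second, $g$ fails whenever $|b-t|>d$, where $t=(g(q)-ay)/r$ does not depend on $x$ or $G$.

Let $\Pi$ be the probability measure $w(ay+rb)\,\gamma(dy)\gamma(db)$. It is a centered Gaussian, and both coordinates have variance at most $s^2$. Given $y$, the law of $b$ is $N(m,\varsigma^2)$, where $m=m(y)$ and
$$\varsigma^{-2}=1-\beta r^2,\qquad1\le\varsigma\le s.$$
Call $y$ *good* if $|y|,|m(y)|\le M/4$. Since $s\le M/\ell$, this has $\Pi$-probability at least $1-1/D$. Define
$$I(y,p)=\inf_t\int_{|b|\le M,\ |b-t|>d}F_p(b)\,N(m,\varsigma^2)(db).$$

Now average the hypothesis over $x\sim\nu'$, and integrate over $x$ and $G$ before $q$. The excluded event $|G|>D$ contributes at most $e^{2M^2}Q(D)\le\delta/D$. We obtain
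$$\int_{y\text{ good}}\int_{p\text{ good}}I(y,p)\,\gamma(dp)\,\Pi(dy)\le\delta\,e^{\Lambda\chi+C/D}.\tag{14}$$

Put $\omega(t)=\max\{2t,t/2\}$. By (9), the inequality $Q(u)\le\delta e^t$ implies $u^2\ge z^2-\omega(t)$. In Steps 3 and 4 we use this to prove
$$d^2/\varsigma^2\ge z^2-\Lambda\,\omega(\chi)-C\Lambda\eta.\tag{15}$$

**Step 3: the case $M=n^{1/4}$.** Fix good $y$ and $p$. By (ii), $\psi=\ln\Phi_p$ is holomorphic and bounded by $1$ on the disc of radius $6M$. Cauchy's estimates give $|\psi'|\le1/M$ and $|\psi''|\le1/M^2$ on $[-M,M]$. On this interval, (i) and Taylor's formula yield
$$F_p(b)\ge(1-1/D)\,\Phi_p(m)\exp\Big(\psi'(m)(b-m)-\frac{(b-m)^2}{2M^2}\Big).$$

Multiply the exponential by the density of $N(m,\varsigma^2)$ and complete the square. The product is at least $\varsigma_1/\varsigma$ times the density of $N(m_1,\varsigma_1^2)$, where
$$\varsigma_1^{-2}=\varsigma^{-2}+M^{-2},\qquad m_1=m+\varsigma_1^2\psi'(m),\qquad|m_1|\le M/2.$$
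For every $t$, this normal law gives the set $\{|b|\le M,\ |b-t|>d\}$ mass at least
$$Q(d/\varsigma_1)-Q(M/(2\varsigma_1))\ge(1-1/D)\,Q(d/\varsigma_1).$$
The last step uses (9), $d\le M/4$ and $\varsigma_1\le M/\ell$.

The last claim of Lemma D.1 and Cauchy–Schwarz give $\int_{p\text{ good}}\Phi_p(m)\,d\gamma\ge1-2/D$. So (14) implies
$$Q(d/\varsigma_1)\le\delta\exp\Big(\Lambda\chi+\frac{\varsigma^2}{2M^2}+\frac CD\Big),$$
and therefore
$$\frac{d^2}{\varsigma^2}\ge z^2-\Lambda\,\omega(\chi)-\frac{d^2+\varsigma^2}{M^2}-\frac CD.$$
The right side is at least $\frac34z^2-\frac1{16}-\ell^{-2}-C/D\ge\frac14$. Hence $\varsigma^2\le4d^2\le16\Lambda$. Substituting this back, and using $M^{-2}\le\eta$, proves (15).

**Step 4: the case $M=8\sqrt\Lambda$.** Fix good $y$ and $p$. Apply Cartan's estimate to $\Phi_p/\Phi_p(0)$ with parameter $D^{-2}$, using (ii) and (iii). It gives $|\Phi_p|\ge D^{-Ck}$ on $[-M,M]$, outside a set of length at most $1/D$. We have $F_p\ge0$ and $k\ell=o(n)$. So by (i), the same bound holds for $F_p$, with a larger $C$.

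For every $t$, one of the two intervals $m\pm(d,d+2/D)$ misses $[t-d,t+d]$. Both lie in $[-M,M]$. On both, the density of $N(m,\varsigma^2)$ is at least $D^{-1}e^{-d^2/(2\varsigma^2)}\ge D^{-1}Q(d/\varsigma)$. Thus $I(y,p)\ge D^{-Ck}Q(d/\varsigma)$, and (14) gives
$$Q(d/\varsigma)\le\delta\,e^{\Lambda\chi+Ck\ell}.$$
Since $k\ell\le C\Lambda^2\ell/n\le C\Lambda\eta$, this proves (15).

**Step 5: conclusion.** By the definitions of $d$ and $\varsigma$,
$$d^2=d^2/\varsigma^2+\alpha'^2-\alpha'^2/s^2.$$
For either choice of $s$, we have $\alpha'^2/s^2\le C\Lambda\eta$. So (15) gives $d^2/\Lambda\ge1-\omega(\chi)-C\eta$.

Recall that $-3\le\chi\le1/8$. In this range, $-\frac12\ln(1-\omega(\chi))$ is at most $2\chi$ for $\chi\ge0$ and at most $\chi/8$ for $\chi<0$. Now apply (13). ∎

### D.3 Iterating over Scales

*Proof of (11).* Let $\kappa_j=2^j\sqrt D\,\ell^6$ for $1\le j\le J$, where $J$ is the largest index with $\kappa_J\le D/\ell^4$. Then $J\le\ell$ and $\kappa_J\ge D/(2\ell^4)$. Define $\chi_j(x)$ by
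$$\mathrm{fail}_{\kappa_j}(x)=\delta(1+\Lambda\chi_j(x)).$$

*Selecting a set.* Draw the seed and a uniform $x$, and let $g$ be the estimator for the code of $x$. The nonnegative variable $\sum_j\kappa_j\,\mathrm{fail}_{\kappa_j}(x)$ has mean at most $\delta\sum_j\kappa_j$. By Markov's inequality, $\sum_j\kappa_j\chi_j(x)\le1$ with probability at least $\Lambda/(\Lambda+\sum_j\kappa_j)\ge1/D$. Fix a seed and a code for which this holds on a set of measure at least $2^{-L}/D$.

If $\alpha\ge1/D$, put $R_0=1$. Otherwise all the query laws equal $\gamma$, all the $\chi_j$ coincide, and the failure probability on our set is at most $2/3$. In that case, use Lemma C.1 to keep a third of the set inside a ball of radius $R_0=30\alpha$. In both cases $R_0\le\min\{1,D\alpha\}$.

Let $U_0=C_1\sqrt D\,\ell^5$ for a large constant $C_1$, and put
$$U(x)=\max\{U_0,\ \max_j(-\kappa_j\chi_j(x))\}\le D.$$
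Then $\kappa_j\chi_j(x)\le1+(J-1)U(x)\le\ell\,U(x)$ for every $j$.

Classify the points by the number $U\in\{U_0,2U_0,4U_0,\dots\}$ with $U\le U(x)<2U$, and by an index maximizing $-\kappa_j\chi_j(x)$. There are $O(\ell^2)$ classes, so some class $A_0$ has $\sigma(A_0)\ge2^{-L}/D^2$. On $A_0$ we have $\kappa_j\chi_j\le2\ell U$ for all $j$, and one of two cases holds:

* $U=U_0$. In this case put $i=J$.
* There is an index $i$ with $\kappa_i\chi_i\le-U$ throughout $A_0$.

*Restricting to balls.* Suppose that $A_{j-1}$ lies in a ball of radius $R_{j-1}$. Among all balls of radius $R\le R_{j-1}$, consider the ratio $\sigma(A_{j-1}\cap\mathrm{Ball})/R^{\kappa_j}$. It is bounded by (8). Choose a ball attaining at least half of the supremum. Let $R_j$ be its radius and $A_j$ its intersection with $A_{j-1}$.

By this choice, the uniform measure on $A_j$ is $(\kappa_j,R_j)$-spread, and
$$\sigma(A_{j-1})\le2\sigma(A_j)(R_{j-1}/R_j)^{\kappa_j}.$$
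Put $y_j=\ln(R_j/r_*)$. Then $y_0\le2\ell$, and Lemma D.2 gives $\kappa_jy_j\le C\ell^2U$ for $j\ge1$.

*Summing.* Multiply the displayed inequalities for $j\le i$, and apply (8) to $A_i$. Since $\kappa_{j+1}-\kappa_j=\kappa_j$,
$$\begin{aligned}\ln\frac{\sigma(A_0)}{r_*^{D-1}}&\le J+\kappa_1y_0+\sum_{j=1}^{i-1}\kappa_jy_j+(D-1-\kappa_i)y_i\\&\le C\ell^3U+(D-1-\kappa_i)y_i.\end{aligned}$$

In the first case, the last term is at most $C\ell^2U_0D/\kappa_J\le C\ell^6U_0$. The total is then $O(\sqrt D\,\ell^{11})$.

In the second case, Lemma D.2 gives $\kappa_iy_i\le C\sqrt D\,\ell^5-U/8\le-U/16$, by the choice of $C_1$. The last term is then at most $-\ell^4U/32$, so the total is negative.

Since $\sigma(A_0)\ge2^{-L}/D^2$, inequality (11) follows in both cases. This completes the proof of Theorem 3.2. ∎

## E The Proof of Proposition 3.3

Take $\theta$ as in Appendix B with $\vartheta=0$, and put $r_0=\sin\theta$. Then $\log_2(1/r_0)\le B^*+1/(D-1)$. A vector within distance $r_0$ of $x=P^{-1}o$ makes an angle at most $\theta$ with $x$. So it suffices to encode $x$ to distance $r_0$ and normalize the result.

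*Gains.* Let $k=\lfloor\ln D/\ln\ln D\rfloor$. Split $x$ into $m\le D/k$ blocks, each of size between $k$ and $2k$. Round each block norm up to a positive multiple of $1/(k\sqrt m)$.

The vector of rounded norms has length at most $1+1/k$. The corresponding integers sum to at most $(k+1)m$, so a standard prefix code stores them in $O(m\log k)$ bits. Divide each block by its rounded norm. It remains to encode a point of the unit ball of $\mathbb R^d$, for $k\le d\le2k$, to distance $r=r_0/(1+1/k)$. We do this with $d^{O(1)}r^{-d}$ codewords and $d^{O(d)}=D^{O(1)}$ operations.

*Shapes when $r\ge d^{-4}$.* By [13], there is a covering by $d^{O(1)}r^{-d}$ balls of radius $r(1-1/d)$. Round both the centers and the points of the unit ball to the grid $d^{-6}\mathbb Z^d$. With radius $r(1-1/d)+d^{-11/2}$, this gives a set cover instance of size $d^{O(d)}$ that has a solution of the same cardinality.

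The greedy algorithm solves this instance within a factor $O(d\ln d)$. Its balls, enlarged to radius $r$, cover the whole unit ball. Encoding is by exhaustive search.

*Shapes when $r<d^{-4}$.* Let $v_d$ be the volume of the unit ball. List the grid cubes of side $d^{-2}$ that meet the ball. There are $O(v_dd^{2d})$ of them. Divide each into $K^d$ subcubes, where $K=\lceil d^{-3}/r\rceil$. The subcube containing a given point is found by rounding.

Averaging Rogers's covering of $\mathbb R^d$ over translations shows that the unit cube is covered by $d^{O(1)}d^d/v_d$ balls of radius $(1-1/d)/d$. The greedy procedure above then finds a covering of radius $1/d$ with the same bound on its size. Use a scaled copy of it in each subcube. The resulting radius is $d^{-3}/K\le r$, and the number of codewords is
$$d^{O(1)}(d^3K)^d\le d^{O(1)}r^{-d}(1+1/d)^d.$$

Summing over the blocks gives $D\log_2(1/r_0)+O((D/k)\log k)$ bits, as claimed. ∎
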